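# Exact Minimax Risk of High-Dimensional Classification under Data-Adaptive Energy Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-free guarantees for energy-based classification of high-dimension, low sample size (HDLSS) data require the average energy distance between the class marginals to stay bounded away from zero. We determine what is possible when this distance tends to zero. For arbitrary continuous marginals, locally dependent coordinates and arbitrary sample sizes, we give a necessary and sufficient condition for perfect classification in the minimax sense, together with the exact exponent of the minimax misclassification probability. In the HDLSS regime we also obtain the limiting risk at the critical separation, in closed form. A rank classifier without tuning parameters is consistent down to the boundary. In the HDLSS regime it is exactly minimax whenever the two sample sizes are equal or both diverge. The results cover classes that differ in a vanishing fraction of their marginals.

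## 1 Introduction

In genomics, imaging and chemometrics, a classifier must often be trained on a handful of observations of very large dimension $d$. Euclidean distances concentrate in this setting, and standard rules can fail (Hall et al., 2005). Bias-corrected distance rules detect differences in means under moment conditions (Chan and Hall, 2009; Aoshima and Yata, 2014). Coordinatewise energy distances detect general differences between marginals (Roy et al., 2022a,b).

For continuous distribution functions $F,G$ on $\mathbb R$, the data-adaptive energy distance is
$$W(F,G)=2\int (F-G)^2\,dH,\qquad H=\tfrac12(F+G).$$
Since $\int(F-G)^2\,d(F-G)=0$, any other mixture of $F$ and $G$ may replace $H$. For distributions $\mathbf F,\mathbf G$ on $\mathbb R^d$ with marginals $F_k,G_k$, put $W_k=W(F_k,G_k)$ and $\overline W=d^{-1}\sum_kW_k$.

Ray Choudhury et al. (2023) built three classifiers on $\overline W$. Their main result, Theorem 3.3, asserts perfect classification for fixed sample sizes, assuming weak dependence and $\liminf\overline W>0$. It gives no rate and no lower bound. They leave open the case in which only $o(d)$ marginals differ.

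Weaker separation has been studied in other models. Ingster et al. (2009) found the classification boundary for sparse shifts in i.i.d. noise, and Moryoussef and Kipnis (2026) treat a multiclass model with rare features. The energy-based screening of Roy et al. (2023) allows few informative marginals, but needs growing samples and a lower bound on each individual signal. Kim et al. (2020) obtained the minimax rate of two-sample testing for the projection-averaged form of $W$. To our knowledge, the minimax risk of classification under separation in $\overline W$ has not been determined.

### 1.1 Our contributions

We solve this problem with sharp constants. For example, suppose the coordinates are independent, the sample sizes $m,n\ge2$ are fixed, and $\overline W\ge b/\sqrt d$. Then the minimax misclassification probability, over all classifiers, converges to
$$\Phi\left(-b\sqrt{\frac{45\,mn\,(m+n-2)}{8\,(m+n+2)(m+n-1)}}\right),$$
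where $\Phi$ is the standard normal distribution function. Our main result, Theorem 3.2, allows any sample sizes and dependent coordinates. It gives the exact error exponent for every vanishing separation above the boundary.

Section 2 constructs the classifiers. Section 3 states the results and compares the classifiers with those of Ray Choudhury et al. All proofs are in the Supplementary Material.

## 2 Methodology

Let $\mathbf X_1,\dots,\mathbf X_m\sim\mathbf F$, $\mathbf Y_1,\dots,\mathbf Y_n\sim\mathbf G$ and the test observation $\mathbf Z$ be independent. Throughout, $m,n\ge2$ and all marginals are continuous. We write $\mathbb P_1$ when $\mathbf Z\sim\mathbf F$ and $\mathbb P_2$ when $\mathbf Z\sim\mathbf G$. The risk of a classifier $\delta$ is
$$R(\delta)=\max\{\mathbb P_1(\delta=2),\ \mathbb P_2(\delta=1)\}.$$
It dominates the prior-weighted misclassification probability, and for fixed priors the two differ by a bounded factor. Put
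$$M=m+n,\qquad N=M+1,\qquad \nu=\frac{mn(M-2)}{(M+2)(M-1)}.$$
The effective sample size $\nu$ satisfies $\frac49\,mn/M\le\nu\le mn/M$, so $\nu\asymp\min(m,n)$. The letters $C,C'$ denote absolute constants whose values may change.

### 2.1 A classifier based on quartets

We use the kernel of Lehmann (1951),
$$h(x,x';y,y')=\mathbf 1\{x\vee x'<y\wedge y'\ \text{ or }\ y\vee y'<x\wedge x'\}-\tfrac13 .$$
He showed that $\mathbb E\,h(X,X';Y,Y')=W(F,G)$ for independent $X,X'\sim F$ and $Y,Y'\sim G$. Let $\rho_0(u,v;z)$ be the indicator that $z$ lies strictly between $u$ and $v$. For four distinct numbers, inspection of the possible orders gives
$$h(x,x';y,y')+h(x,y;x',y')+h(x,y';x',y)=0,\tag{1}$$
$$h(x,x';y,y')=\tfrac23-\tfrac12\{\rho_0(x,x';y)+\rho_0(x,x';y')+\rho_0(y,y';x)+\rho_0(y,y';x')\}.\tag{2}$$
By (1), $h$ has mean zero whenever three of its arguments are i.i.d. and the fourth is fixed.

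We try the test observation in each class in turn:
$$A_k=\frac{1}{m\binom n2}\sum_{i,\ j<j'}h(X_{ik},Z_k;Y_{jk},Y_{j'k}),\qquad B_k=\frac{1}{n\binom m2}\sum_{i<i',\ j}h(X_{ik},X_{i'k};Y_{jk},Z_k).$$
The preceding facts give the exact identities
$$\mathbb E_1A_k=\mathbb E_2B_k=W_k,\qquad \mathbb E_1B_k=\mathbb E_2A_k=0.\tag{3}$$
The **quartet classifier** $\delta_Q$ chooses class 1 if $\sum_k(A_k-B_k)>0$, and class 2 otherwise. It has no tuning parameter and can be computed by sorting in time $O(dN\log N)$.

### 2.2 Refinements of $\delta_Q$

Two variants serve to attain the sharp constant in the remaining cases. Both use a lower bound $w$ on $\overline W$.

#### 2.2.1 Unequal sample sizes

For $\lambda\in[0,1]$, let $T_{\lambda,k}=\lambda A_k-(1-\lambda)B_k$. The classifier $\delta_{Q,\lambda}$ chooses class 1 if and only if
$$d^{-1}\sum_kT_{\lambda,k}>(\lambda-\tfrac12)w .$$
Thus $\delta_{Q,1/2}=\delta_Q$. When $F_k=G_k$, the variance of $T_{\lambda,k}$ is (Lemma A.1)
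$$v_\lambda=\frac{2}{45mn}\Big[M+(3M-2)\Big(\frac{\lambda^2}{n-1}+\frac{(1-\lambda)^2}{m-1}\Big)\Big].\tag{4}$$
This is smallest at $\lambda_*=(n-1)/(M-2)$, where it equals $v_*=2/(45\nu)$.

#### 2.2.2 Large sample sizes

Fix $a\in(0,1)$, suppose $\nu$ is large, and let $r=2\lceil\sqrt\nu\rceil$. Split each training sample into $r/2$ anchors, $r$ validation points and a main part. Put $u_i=i/(r+1)$ and define the $r\times r$ matrices
$$\Gamma=\Big(\frac{u_i\wedge u_l-u_iu_l}{r+1}\Big)_{i,l},\qquad \mathcal A=\pi^2a\Big(I+\sqrt{I-\pi^2a\,\Gamma}\Big)^{-1}.$$

Consider one coordinate $k$, and let $V_1<\dots<V_r$ be its pooled anchors. Let $\widehat D_i$ be the empirical version of $F_k(V_i)-G_k(V_i)$ computed from the main parts. Set
$$S(z)=\frac1{2(r+1)}\sum_i(\mathcal A\widehat D)_i\,(\mathbf 1\{z\le V_i\}-u_i),\qquad p_\pm=1\pm S+\tfrac12S^2 .$$
The polynomials $1\pm S+S^2/2$ are borrowed from Catoni (2012). Let $\widehat P$ be the average of $p_-$ over the validation points of class 1, and $\widehat Q$ the average of $p_+$ over those of class 2. Put $E_k=p_-(Z_k)(\widehat Q/\widehat P)^{1/2}$. The **shrinkage classifier** $\delta_{S,a}$ chooses class 1 if and only if $\prod_kE_k<1$.

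## 3 Asymptotics in the HDLSS Regime and Beyond

We use two descriptions of dependence. The first is
$$\gamma_d=\max\operatorname{Var}\Big(d^{-1}\sum_k\rho_0(U_k,V_k;Q_k)\Big),$$
where the maximum is over independent $\mathbf U,\mathbf V,\mathbf Q$, each with law $\mathbf F$ or $\mathbf G$. Assumption A4 of Ray Choudhury et al. implies $\gamma_d\to0$.

For the second, call $(\mathbf F,\mathbf G)$ **$\kappa$-dependent** if some graph on $\{1,\dots,d\}$ of maximum degree at most $\kappa-1$ has the following property. Under each of $\mathbf F$ and $\mathbf G$, any two disjoint sets of coordinates with no edge between them are independent. The graph is unknown, and $\kappa=1$ means independence.

### 3.1 Misclassification probability of $\delta_Q$

**Theorem 3.1.** *For all $d$, all $m,n\ge2$, and all $\mathbf F,\mathbf G$ with $\overline W>0$:*

*(a) $R(\delta_Q)\le16\gamma_d/\overline W^2$;*

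*(b) if $(\mathbf F,\mathbf G)$ is $\kappa$-dependent, then $R(\delta_Q)\le\exp\{-d\min(\nu\overline W^2,\overline W)/(C\kappa)\}$.*

Part (a) gives perfect classification under the hypotheses of Ray Choudhury et al., and more generally whenever $\overline W^2/\gamma_d\to\infty$.

### 3.2 The minimax risk

Let $\mathcal C(w,\kappa,s)$ be the set of $\kappa$-dependent pairs with $\overline W\ge w$ for which $F_k\ne G_k$ for at most $s\le d$ indices $k$. Define
$$R^*(w,\kappa,s)=\inf_\delta\ \sup_{\mathcal C(w,\kappa,s)}R(\delta).$$
The infimum is over all classifiers, which may be randomized and may depend on $w,\kappa,s$. Let
$$c_j(a)=1-\sqrt{1-a/j^2},\qquad \Psi(x)=\max_{0\le a\le1}\Big\{\frac{\pi^2ax}{2}-\sum_{j\ge1}c_j(a)^2\Big\},\qquad t^2=\frac{d\,\Psi(\nu w)}{4\kappa\nu},$$
with $t>0$. The sum is bounded and is at least $\pi^4a^2/360$, with asymptotic equality as $a\to0$. Hence
$$\Psi(x)\sim\tfrac{45}{2}x^2\quad(x\to0),\qquad \Psi(x)\sim\tfrac{\pi^2}2x\quad(x\to\infty),\qquad t^2\asymp\frac d\kappa\min(\nu w^2,w).\tag{5}$$
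Limits are taken as $d\to\infty$, and $m,n,\kappa,s,w$ may depend on $d$ arbitrarily.

**Theorem 3.2.** *Suppose $w\to0$ and $\liminf t>0$. Then $R^*(w,\kappa,d)\ge\Phi(-(1+o(1))t)$. If moreover $t\to\infty$ or $\nu w\to0$, then*
$$R^*(w,\kappa,d)=\Phi\big(-(1+o(1))\,t\big).$$
*In particular, if $t\to\infty$, then*
$$\log R^*(w,\kappa,d)\sim-\frac{d\,\Psi(\nu w)}{8\kappa\nu}.$$

In the HDLSS regime $\kappa\nu=o(d)$, boundedness of $t$ forces $\nu w\to0$. There the theorem gives both the limiting risk at the critical separation and the exponent above it. When $\nu w\to0$, the formula is also insensitive to moderate sparsity.

**Theorem 3.3.** *Suppose $\nu wd/s\to0$ and $\liminf t>0$. Then $t\sim w\sqrt{45\nu d/(8\kappa)}$, and*
$$R^*(w,\kappa,s)=\Phi\big(-(1+o(1))t\big),\qquad \sup_{\mathcal C(w,\kappa,d)}R(\delta_Q)\le\Phi\big(-(1+o(1))\sqrt{e_{m,n}}\;t\big),$$
*where $e_{m,n}=v_*/v_{1/2}\in[4/7,1]$. Moreover, $e_{m,n}=1$ if $m=n$, and $e_{m,n}\to1$ if $\min(m,n)\to\infty$.*

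In the last two cases $\delta_Q$ is therefore exactly minimax without knowing $w$, $\kappa$ or $s$.

**Corollary 3.4.**

*(a) Let $\kappa=o(d)$ and $0<w\le2/3$. Then $R^*(w,\kappa,d)\to0$ if and only if $(d/\kappa)\min(\nu w^2,w)\to\infty$.*

*(b) Fix $m,n$ and $b\in(0,2/3)$, and let $s\to\infty$. Then $R^*(bs/d,1,s)\to0$ if and only if $s/\sqrt d\to\infty$.*

*In both parts, the worst-case risk of $\delta_Q$ tends to zero whenever the minimax risk does.*

Part (b) answers the question about $o(d)$ differing marginals.

### 3.3 Comparison with earlier classifiers

The classifiers $\delta_1,\delta_2,\delta_3$ of Ray Choudhury et al. average $\rho_0(u,v;z)$ over all training points $z$, including those equal to $u$ or $v$. This causes a bias of order $1/M$, which persists as $d\to\infty$ and is omitted in their proof. Their theorem consequently needs a correction.

**Proposition 3.5.** *For any fixed $m,n\ge2$, there are $\mathbf F,\mathbf G$ with i.i.d. coordinates satisfying assumptions A4–A6 of Ray Choudhury et al. (2023) such that $R(\delta_i)\to1$ for $i=1,2,3$.*

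By (3), $\delta_Q$ has no such bias. None of our proofs relies on their results.

## 4 Concluding Remarks

We have replaced the condition $\liminf\overline W>0$ by a necessary and sufficient one, and computed the optimal error as the separation vanishes. No moments or smoothness are assumed.

Three questions remain. When $t$ is bounded and $\nu w\not\to0$, we have only a lower bound on the limiting risk. The refinements in Section 2.2 use $w$, and we have not studied adaptation to it. Finally, with growing samples and $s=O(\nu wd)$, screening may improve on $R^*(w,\kappa,d)$.

---

# Supplementary Material

## A Mathematical Details and Proofs

The $k$th *column* of the data consists of the $k$th coordinates of all $N$ observations. We drop $k$ when working with a single column.

**Lemma A.1.** *If $F=G$, then $\operatorname{Var}T_\lambda=v_\lambda$.*

**Proof.** The calculation parallels that of Sundrum (1954). We may take all variables uniform. The conditional means of $h+\frac13$ given $(x,x')$ and given $(x,x',y)$ are, respectively,
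$$(1-x\vee x')^2+(x\wedge x')^2,\qquad (1-x\vee x')\mathbf 1\{y>x\vee x'\}+(x\wedge x')\mathbf 1\{y<x\wedge x'\}.$$
Their variances are $2/45$ and $4/45$, and $\operatorname{Var}h=10/45$.

Call two arguments *paired* if they are on the same side of the semicolon. By (1) and symmetry, two copies of $h$ have the following covariances.

| Shared variables | $45\times$ covariance |
|---|---|
| four, with the same pairing | $10$ |
| three | $4$ if the same two are paired in both copies, $-2$ otherwise |
| two | $2$, $-1$ or $\frac12$ if paired in both copies, one or neither |
| one | $0$ |

Fix one term of $A$. Summing its table entries against all terms of $A$ gives
$$10+8(n-2)+(n-2)(n-3)+4(m-1)+(m-1)(n-2)=(n+2)M-2 .$$
Summing against all terms of $B$ gives
$$-4(m-1)-(m-1)(n-2)-(m-1)(m-2)=-(m-1)M .$$
Therefore
$$\operatorname{Var}A=\frac2{45mn}\Big(M+\frac{3M-2}{n-1}\Big),\qquad \operatorname{Cov}(A,B)=-\frac{2M}{45mn}.$$
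Interchanging $m$ and $n$ gives $\operatorname{Var}B$, and (4) follows. ∎

We record two consequences of (4). First, completing the square gives
$$v_\lambda\le v_*\{1+6(\lambda-\lambda_*)^2\}.\tag{6}$$
Second,
$$e_{m,n}=\frac{M+(3M-2)/(M-2)}{M+\frac14(3M-2)\big(\frac1{m-1}+\frac1{n-1}\big)}\ \ge\ \frac{M+3}{M+(3M+8)/4}\ \ge\ \frac47,$$
because $\frac1{m-1}+\frac1{n-1}\le\frac{M-2}{M-3}$. The other assertions about $e_{m,n}$ in Theorem 3.3 follow from the same formula.

**Lemma A.2.** *Under $\mathbb P_1$ and $\mathbb P_2$, $\operatorname{Var}T_\lambda\le(\sqrt{v_\lambda}+C\sqrt W)^2$.*

**Proof.** Let $D=F-G$. Expand the variance over pairs of quartets. The absolute values of the weights sum to one.

Suppose first that two quartets share only $Z$. Put $g_z(x)=(1-G(x\vee z))^2+G(x\wedge z)^2$. By (1), $\int g_z\,dG=1/3$. Integration by parts gives
$$|\mathbb E\,h(X,z;Y,Y')|=\Big|\int g_z\,dD\Big|\le2\int|D|\,dG\le\sqrt{2W}.$$
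The terms of $B$ satisfy the same bound. Such a pair therefore has covariance at most $2W$ in absolute value, and it contributes nothing to $v_\lambda$.

The remaining pairs have total absolute weight at most $4/m+4/n\le C/\nu$. For such a pair, replace the laws of its at most seven variables by $H$, one at a time. As a function of one variable, each kernel and their product is a step function with bounded jumps, located at the other variables $V_l$. Each replacement thus changes its expectation by at most $C\sum_l\mathbb E|D(V_l)|\le C'\sqrt W$.

Hence $\operatorname{Var}T_\lambda\le v_\lambda+2W+C\sqrt W/\nu$. Since $v_\lambda\ge2/(45\nu)$ and $\nu\ge4/9$, the claim follows. ∎

**Lemma A.3** (Janson, 2004). *Let $(\mathbf F,\mathbf G)$ be $\kappa$-dependent, and let $\xi_k$ be a function of column $k$.*

*(a) If all $\xi_k\ge0$, then $\mathbb E\prod_k\xi_k^{1/\kappa}\le\prod_k(\mathbb E\xi_k)^{1/\kappa}$.*

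*(b) If $\mathbb E\xi_k=0$, $|\xi_k|\le1$ and $V=\sum_k\mathbb E\xi_k^2$, then $\operatorname{Var}\sum_k\xi_k\le\kappa V$, and for $x>0$,*
$$\mathbb P\Big(\sum_k\xi_k\ge x\Big)\le\exp\Big\{-\frac{x^2}{2\kappa(V+x/3)}\Big\}.$$

**Proof.** The observations are independent, so the columns inherit the dependency graph. Colour it properly with $\kappa$ colours. Columns of one colour are independent, and Hölder's inequality across colours gives (a). For the tail bound, apply (a) to $e^{\theta\xi_k}$ and use $\log\mathbb Ee^{\theta\xi_k}\le\theta^2\mathbb E\xi_k^2/\{2(1-\theta/3)\}$ for $0<\theta<3$. The variance bound follows from $2\mathbb E\xi_k\xi_l\le\mathbb E\xi_k^2+\mathbb E\xi_l^2$ along edges. ∎

Put $\xi_k=\pm(T_{\lambda,k}-\mathbb ET_{\lambda,k})$, with a common sign, so that $|\xi_k|\le1$. Let $\sigma=\sqrt{\kappa d}\,(\sqrt{v_\lambda}+C\overline W^{1/2})$. For large enough $C$, Lemma A.2 and Jensen's inequality give $\kappa(V+d\overline W/3)\le\sigma^2$. Therefore
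$$\mathbb P\Big(\sum_k\xi_k\ge x\Big)\le e^{-x^2/(2\sigma^2)}\qquad(0<x\le d\overline W).\tag{7}$$

**Proof of Theorem 3.1.** By (3), $d^{-1}\sum_kT_{1/2,k}$ has mean $\overline W/2$ under $\mathbb P_1$ and $-\overline W/2$ under $\mathbb P_2$. By (2) and Minkowski's inequality, its standard deviation is at most $2\sqrt{\gamma_d}$. Chebyshev's inequality gives (a). For (b), use (7) with $x=d\overline W/2$ and $v_{1/2}\le C/\nu$. ∎

### Sharp upper bounds

**Lemma A.4.** *Suppose $\nu w\to0$ and $\liminf t>0$. Let $\zeta=(\nu w)^{1/4}$, $\lambda\in[\zeta,1-\zeta]$ and $t_\lambda=\frac w2\sqrt{d/(\kappa v_\lambda)}$. Then*
$$\sup_{\mathcal C(w,\kappa,d)}R(\delta_{Q,\lambda})\le\Phi(-(1+o(1))t_\lambda).$$

**Proof.** By (5) and (6), $t_\lambda\asymp t$. By (3), an error under either hypothesis requires $\sum_k\xi_k\ge x$ for the appropriate sign, where
$$x=\tfrac12dw(1+2\zeta y)\le d\overline W,\qquad y=\overline W/w-1\ge0 .$$
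Also $\sigma\le\sqrt{\kappa dv_\lambda}\,\{1+C'\zeta^2(1+y)\}$. Once $C'\zeta\le2$, we obtain $x/\sigma\ge t_\lambda/(1+C'\zeta^2)$ uniformly over the class. If $t_\lambda\to\infty$, the claim follows from (7).

By passing to subsequences, it remains to treat $t_\lambda\to t_0\in(0,\infty)$. Let $\sigma_0^2=\operatorname{Var}\sum_k\xi_k\le\sigma^2$, and fix $\epsilon>0$ with $\epsilon^2<t_0^2\Phi(-t_0)$. If $\sigma_0\le\epsilon\sigma$, Chebyshev's inequality suffices.

Otherwise we use the normal approximation for dependency neighbourhoods of size at most $\kappa$ (Ross, 2011, Section 3.2). It bounds the Wasserstein distance from $\sigma_0^{-1}\sum_k\xi_k$ to the standard normal law by
$$C\Big\{\frac{\kappa^2}{\sigma_0^3}\sum_k\mathbb E|\xi_k|^3+\frac{\kappa^{3/2}}{\sigma_0^2}\Big(\sum_k\mathbb E\xi_k^4\Big)^{1/2}\Big\}.$$
Both sums are at most $\sigma^2/\kappa$. The bound is therefore $O(\kappa/\sigma)=O(\sqrt{\kappa\nu/d})=O(\nu w/t)$, which tends to zero. The error probability is at most $\Phi(-x/\sigma_0)+o(1)\le\Phi(-t_0)+o(1)$. ∎

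**Lemma A.5.** *Fix $a\in(0,1)$ and let $\nu\to\infty$. Uniformly over $\kappa$-dependent pairs,*
$$\log R(\delta_{S,a})\le-\frac d{8\kappa}\Big\{\Big(\frac{\pi^2a}2-o(1)\Big)\overline W-\frac{\sum_jc_j(a)^2+o(1)}\nu\Big\}.$$

**Proof.** The inverse of $(r+1)^2\Gamma$ is the tridiagonal matrix with entries $-1,2,-1$. Hence the eigenvalues of $\Gamma$ are
$$\Big\{2(r+1)\sin\frac{j\pi}{2(r+1)}\Big\}^{-2},\qquad 1\le j\le r .$$
The $j$th is at most $1/(4j^2)$ and tends to $1/(j\pi)^2$. So $\mathcal A$ is well defined for large $r$ and has operator norm at most $\pi^2$. Diagonalization and dominated convergence give
$$2\mathcal A-\mathcal A\Gamma\mathcal A=\pi^2aI,\qquad \operatorname{tr}\{(\mathcal A\Gamma)^2\}\to\sum_jc_j(a)^2.\tag{8}$$

Consider one column. Equip $\mathbb R^r$ with $\langle x,y\rangle=(r+1)^{-1}\sum_ix_iy_i$ and its norm. Write
$$D_i=F(V_i)-G(V_i),\qquad \psi=\mathcal A\widehat D,\qquad \beta=\max_i|H(V_i)-u_i| .$$
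We have $|S|\le C\|\widehat D\|\le C$, $\frac12\le p_\pm\le C'$ and $p_+p_-=1+S^4/4\ge1$. We bound $\mathbb E_1E$ and $\mathbb E_2E^{-1}$ by integrating in three stages.

*Test and validation points.* Condition on the anchors and main parts. Put $P=\int p_-\,dF$ and $Q=\int p_+\,dG$. Jensen's inequality gives $\mathbb E\widehat Q^{1/2}\le Q^{1/2}$, and Taylor's formula gives $\mathbb E\widehat P^{-1/2}\le P^{-1/2}+C\|\widehat D\|^2/r$. The same bounds hold with $P$ and $Q$ interchanged. Since $1/p_-\le p_+$, both conditional expectations are at most $\sqrt{PQ}+C\|\widehat D\|^2/r$. Moreover,
$$\sqrt{PQ}\le\frac{P+Q}2=1-\frac12\int S\,d(F-G)+\frac12\int S^2\,dH\le1-\frac{2\langle\psi,D\rangle-\langle\psi,\Gamma\psi\rangle}8+C\beta\|\widehat D\|^2 .$$
The last step uses $\int(\mathbf 1\{z\le V_i\}-u_i)(\mathbf 1\{z\le V_l\}-u_l)\,dH(z)=u_i\wedge u_l-u_iu_l+O(\beta)$.

*Main parts.* Their sizes $m',n'$ satisfy $1/m'+1/n'\sim1/\nu$. Define $\Gamma_F$ and $\Gamma_G$ like $\Gamma$, with $F(V_i)$ and $G(V_i)$ in place of $u_i$. Given the anchors, $\widehat D$ has mean $D$ and covariance $(r+1)\Sigma$, where $\Sigma=\Gamma_F/m'+\Gamma_G/n'$. Thus $\mathbb E\|\widehat D\|^2\le\|D\|^2+C/\nu$, and by (8),
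$$\mathbb E\{2\langle\psi,D\rangle-\langle\psi,\Gamma\psi\rangle\}=\pi^2a\|D\|^2-\operatorname{tr}(\mathcal A\Gamma\mathcal A\Sigma).$$
In Frobenius norm, $\mathcal A\Gamma\mathcal A$ is bounded, and $\Gamma_F,\Gamma_G$ are within $C(\beta+\|D\|)$ of $\Gamma$. The trace is therefore at most
$$\nu^{-1}\Big\{\sum_jc_j(a)^2+o(1)+C(\beta+\|D\|)\Big\}.$$

*Anchors.* We have $\mathbb E\|D\|^2=rW/\{2(r+1)\}$. Given the value of any one unsorted anchor, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the conditional mean of $\beta$ by $C/\sqrt r$. Hence $\mathbb E\beta=o(1)$ and $\mathbb E(\beta\|D\|^2)\le CW/\sqrt r$. Finally, $\mathbb E\|D\|/\nu\le\sqrt W/\nu\le(W+1/\nu)/\sqrt\nu$.

Combining the three stages, uniformly in the marginals,
$$\max(\mathbb E_1E_k,\ \mathbb E_2E_k^{-1})\le1-\frac18\Big\{\Big(\frac{\pi^2a}2-o(1)\Big)W_k-\frac{\sum_jc_j(a)^2+o(1)}\nu\Big\}.$$
Apply Markov's inequality to $\prod_kE_k^{\pm1/\kappa}$, and then Lemma A.3(a). ∎

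### Sharp lower bounds

**Lemma A.6.** *Let $Q_1,Q_2$ be probability measures, depending on $d$, with $\sup|\log(dQ_1/dQ_2)|\to0$. Suppose $\ell\,\chi^2(Q_1,Q_2)\le4u^2$ and $\liminf u>0$. Then every test between $Q_1^{\otimes\ell}$ and $Q_2^{\otimes\ell}$ has average error at least $\Phi(-(1+o(1))u)$.*

**Proof.** Let $y=\log(dQ_1/dQ_2)$ and $\rho=\int\sqrt{dQ_1dQ_2}$. Take expectations under $\rho^{-1}\sqrt{dQ_1dQ_2}$. Then $\mathbb E\sinh(y/2)=0$ and $\mathbb E\cosh(y/2)=1/\rho$. Consequently,
$$\mathbb Ey^2=(1+o(1))\chi^2,\qquad \mathbb Ey=o(\chi^2),\qquad \log\rho=-(1+o(1))\chi^2/8 .$$
The sum of the two errors is at least
$$\int dQ_1^{\otimes\ell}\wedge dQ_2^{\otimes\ell}=\rho^\ell\,\mathbb E\exp\{-|y_1+\dots+y_\ell|/2\}.$$
If $u\to\infty$, Jensen's inequality bounds this below by $\exp\{-(1+o(1))u^2/2\}$. If $u$ is bounded, pass to a subsequence with $\ell\chi^2\to4u_0^2$. By Lindeberg's theorem, $\sum_iy_i$ is asymptotically $N(0,4u_0^2)$, and the display tends to $2\Phi(-u_0)$. The general case follows by subsequences. ∎

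The next lemma reduces arbitrary classifiers to rank classifiers. This use of Ramsey's theorem goes back to work on decision trees (Moran et al., 1985).

**Lemma A.7.** *Let $\mathcal D$ be a uniformly bounded, $L^1$-compact set of densities on $[0,1]$. Fix a classifier $\delta$ for $\ell$-dimensional data and $\epsilon>0$. There are strictly increasing maps $\phi_1,\dots,\phi_\ell$ and a randomized classifier $\delta'$, using only the ranks within columns, with the following property. Whenever the $N\ell$ entries are independent with densities in $\mathcal D$,*
$$\big|\mathbb P\{\delta(\phi(\text{data}))=1\}-\mathbb P\{\delta'(\text{data})=1\}\big|\le\epsilon,$$
*where $\phi_k$ is applied to column $k$.*

**Proof.** For an array $z$ of $N\ell$ distinct positive integers, let $g(z)=\mathbb P\{\delta(z+U)=1\}$, where $U$ has independent uniform entries on $[0,1]$. Colour each set of $N\ell$ positive integers by the list of values $\lfloor2g(z)/\epsilon\rfloor$ over all its arrangements $z$. There are finitely many colours. By Ramsey's theorem, some infinite set has all its $N\ell$-subsets of one colour. On that set, $g(z)$ is within $\epsilon/2$ of a $[0,1]$-valued function $g'$ of the relative order of the entries.

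For an integer $K$, choose elements
$$z_{1,1}<\dots<z_{1,K}<z_{2,1}<\dots<z_{\ell,K}$$
of this set. Let $\phi_k$ map the cell $[(i-1)/K,i/K)$ linearly onto $[z_{k,i},z_{k,i}+1)$. The order of all transformed entries is then determined by the ranks within columns. Let $\delta'$ return 1 with the corresponding probability $g'$.

Suppose the densities are constant on cells, and condition on the cells containing the entries. Unless two entries of a column share a cell, the two conditional probabilities differ by at most $\epsilon/2$. As $K\to\infty$, the probability of a shared cell tends to zero uniformly. By compactness, so does the total variation error from replacing the densities by their cell averages. It suffices to take $K$ large. ∎

We shall expand a rank likelihood, as in the theory of locally optimal rank tests (Lehmann, 1953). The next identity shows that, for a suitable prior, the leading term is exactly a quartet statistic. Put $\varphi_\tau(u)=\mathbf 1\{u\le\tau\}-\tau$ and
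$$K(u,v)=\int_0^1\varphi_\tau(u)\varphi_\tau(v)\,d\tau=\frac13-\frac{|u-v|+u(1-u)+v(1-v)}2 .$$

**Lemma A.8.** *Partition $\{1,\dots,N\}$ into $I_1,I_2$ of sizes $n_1,n_2\ge2$. Put $p=(n_1-1)/(N-2)$ and $q=1-p$. Let $\omega_i=q$ on $I_1$ and $\omega_i=-p$ on $I_2$. For i.i.d. uniform $U_i$,*
$$\mathbb E\Big[\sum_{i<j}\omega_i\omega_jK(U_i,U_j)\,\Big|\,\text{ranks}\Big]=\frac{1}{(N+1)(N-2)}\sum_{\{i,i'\}\subset I_1}\ \sum_{\{j,j'\}\subset I_2}h(U_i,U_{i'};U_j,U_{j'}).$$

**Proof.** Given the ranks $R_i$, the means of $|U_i-U_j|$ and $U_i(1-U_i)$ are
$$\frac{|R_i-R_j|}{N+1}\qquad\text{and}\qquad\frac{N+(R_i-1)(N-R_i)}{(N+1)(N+2)} .$$
Here $|R_i-R_j|-1$ counts the points between $U_i$ and $U_j$, and $(R_i-1)(N-R_i)$ counts the pairs enclosing $U_i$. Let $\Omega=\sum_i\omega_i$. Our choice of $p$ gives $\Omega=q-p$. Up to an additive constant, the left side equals
$$-\frac1{2(N+1)}\sum_{\text{triples}}\Big\{\omega_j\omega_l+\frac{\omega_i(\Omega-\omega_i)}{N+2}\Big\},$$
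where $i$ indexes the middle point of the triple and $j,l$ the other two.

Triples inside one group contribute a constant. Consider a triple with two members in $I_1$. When its $I_2$ member is in the middle, the summand exceeds its other possible value by
$$q^2+pq+\frac{q^2-p^2-\Omega}{N+2}=q .$$
With the groups interchanged, the excess is $p$.

Let $N_1$ and $N_2$ count the triples whose group labels, in increasing order of the points, read $121$ and $212$. The left side is then a constant minus $(qN_1+pN_2)/\{2(N+1)\}$. By (2), the sum of the kernels $h$ is a constant minus
$$\tfrac12\{(n_2-1)N_1+(n_1-1)N_2\}=\tfrac12(N-2)(qN_1+pN_2).$$
The two sides thus differ by a constant, and both have mean zero. ∎

**A block construction.** Assume $w\to0$ and $\liminf t>0$, and put $\ell=\lfloor d/\kappa\rfloor$. By (5), $\ell/t^2\to\infty$ and $\ell\sim d/\kappa$.

Given $\ell$ pairs of densities $(f_i,g_i)$ on $[0,1]$, define $\mathbf F$ as follows. Draw independent variables with densities $f_i$, repeat each $\kappa$ times, and fill the remaining coordinates with independent uniforms. Define $\mathbf G$ in the same way from the $g_i$. This pair is $\kappa$-dependent, with $\overline W=(\kappa/d)\sum_iW(f_i,g_i)$. A classifier for these data amounts to a randomized classifier for $\ell$ columns.

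Under each hypothesis we draw the $\ell$ pairs independently from a prior, which may depend on the hypothesis. The columns are then i.i.d. Suppose that, under either prior, $(\mathbf F,\mathbf G)$ falls outside the class with probability at most $\varpi$. The worst-case risk of a classifier is at least its average error between the two mixtures, minus $\varpi$. If $\log(1/\varpi)/t^2\to\infty$, then $\varpi=o(\Phi(-bt))$ for every fixed $b>0$, and we call $\varpi$ *negligible*.

**Lemma A.9.** *If $\nu wd/s\to0$ and $\liminf t>0$, then $R^*(w,\kappa,s)\ge\Phi(-(1+o(1))t)$.*

**Proof.** Fix $c>1$. Put $\eta=s/(2d)$ and $\varepsilon^2=45cw/\eta$, so that $\nu\varepsilon^2\to0$. Under hypothesis $j\in\{1,2\}$, group the $N$ observations by their true classes. Let $p_j,q_j,\omega^{(j)}$ be the corresponding quantities from Lemma A.8. Then $p_1=m/(M-1)$ and $p_2=(m-1)/(M-1)$. Direct calculation gives
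$$\|\omega^{(1)}-\omega^{(2)}\|_1=2,\qquad \|\omega^{(j)}\|_2^2\le2\min(n_1,n_2)\le C\nu.\tag{9}$$

*The priors.* With probability $1-\eta$, a block is inactive and $f=g=1$. Otherwise draw a uniform $\tau\in[0,1]$ and an independent fair sign $\xi$, and set
$$f=1+q_j\varepsilon\xi\varphi_\tau,\qquad g=1-p_j\varepsilon\xi\varphi_\tau .$$
Since $p_jf+q_jg=1$, an active block has $W=\frac23\varepsilon^2\tau^2(1-\tau)^2$, whose mean is $\varepsilon^2/45$. Thus $\mathbb EW=cw$.

Apply Chernoff's bounds to the variables $W/\varepsilon^2\in[0,1]$ and to the number of active blocks. They show that the pair belongs to $\mathcal C(w,\kappa,s)$ except with probability at most $2e^{-c'\ell\eta}$, where $c'>0$ depends on $c$. This is negligible, because $\ell\eta/t^2\asymp\eta/(\nu w^2)\to\infty$.

Strictly increasing maps of the coordinates preserve the class. By Lemma A.7 with $\epsilon=e^{-\ell}$, it is enough to bound the mixture error of rank classifiers.

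*The likelihoods.* One column has density
$$L_j(u)=1-\eta+\eta\,\mathbb E_{\tau,\xi}\prod_{i=1}^N\{1+\varepsilon\xi\omega_i^{(j)}\varphi_\tau(u_i)\}.$$
Relative to the uniform law, its rank vector has density $\bar L_j=\mathbb E[L_j(U)\mid\text{ranks}]$. The arithmetic–geometric mean inequality over $\xi$, together with (9), gives $L_j\ge1-C\nu\varepsilon^2$. Comparing the products factor by factor gives $|\log(L_1/L_2)|\le4\varepsilon$ once $\varepsilon\le\frac12$. Both bounds pass to $\bar L_j$.

Expand the product over subsets $I$ of $\{1,\dots,N\}$. Subsets of odd size vanish on averaging over $\xi$. Apply Lemma A.8 to the subsets of size two. In the difference between the hypotheses, the quartets not involving $Z$ cancel. Hence
$$\bar L_1-\bar L_2=\eta\varepsilon^2\,\frac{m\binom n2A-n\binom m2B}{(M+2)(M-1)}+\eta\mathcal R=\frac{45cw\nu}2\,T_{\lambda_*}+\eta\mathcal R,$$
where $\mathcal R$ collects the subsets of size at least four.

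The functions $\int\prod_{i\in I}\varphi_\tau(u_i)\,d\tau$ are bounded by one and are orthogonal for distinct $I$. Conditional expectation is a contraction in $L^2$. By (9),
$$\mathbb E\mathcal R^2\le\sum_{k\ge4}\frac{\varepsilon^{2k}}{k!}\big\|(\omega^{(1)})^{\otimes k}-(\omega^{(2)})^{\otimes k}\big\|_2^2\le\sum_{k\ge4}\frac{4k^2\varepsilon^{2k}(C\nu)^{k-1}}{k!}=O(\varepsilon^8\nu^3).$$
Thus $\eta^2\mathbb E\mathcal R^2=o(\nu w^2)$. Lemma A.1 gives $\mathbb ET_{\lambda_*}^2=2/(45\nu)$, so
$$\chi^2=\mathbb E\frac{(\bar L_1-\bar L_2)^2}{\bar L_2}\le(1+o(1))\frac{45c^2\nu w^2}2 .$$
By (5), $\ell\chi^2\le4c^2t^2(1+o(1))$. Apply Lemma A.6 and let $c\downarrow1$. ∎

The remaining regime uses the least favourable variance method of Pinsker (1980); see also Ingster and Suslina (2003).

**Lemma A.10.** *If $w\to0$, $\nu w\to x\in(0,\infty]$ and $\liminf t>0$, then $R^*(w,\kappa,d)\ge\Phi(-(1+o(1))t)$.*

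**Proof.** Here $\nu\to\infty$, so $\nu\sim mn/M$. Fix $c>1$. We use the same prior under both hypotheses, with
$$f=1+\frac nM\varphi,\qquad g=1-\frac mM\varphi,\qquad \varphi(u)=\sum_{j\le J}\theta_j\sqrt2\cos(j\pi u).$$
Then $W=2\sum_j\theta_j^2/(j\pi)^2$. The priors below satisfy $\sup|\varphi|\to0$ uniformly.

Let $\widehat\theta_j$ and $\widehat\varphi$ be the posterior means given the training part of a column. That part has the same law under both hypotheses. Given it, $Z$ has density $1+(n/M)\widehat\varphi$ or $1-(m/M)\widehat\varphi$. The likelihood ratio therefore tends uniformly to one, and
$$\chi^2=(1+o(1))\sum_j\mathbb E\widehat\theta_j^{\,2}.\tag{10}$$

*The case $x=\infty$.* Take $J=1$ and the constant $\theta_1=(c\pi^2w/2)^{1/2}$. Then $W=cw$, and $\chi^2\sim c\Psi(\nu w)/\nu$ by (5).

*The case $x<\infty$.* Put $y_j(a)=c_j(a)/\{1-c_j(a)\}$. The derivative of $\sum_jc_j(a)^2$ is $\sum_jy_j(a)/j^2$, which increases from $0$ to $\infty$ on $[0,1)$. So the maximizer $a$ defining $\Psi(x)$ lies in $(0,1)$. At this $a$, using $a/j^2=2c_j-c_j^2$, we have
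$$\sum_j\frac{y_j}{j^2}=\frac{\pi^2x}2,\qquad \Psi(x)=\sum_j\frac{y_j^2}{1+y_j},\qquad \sum_jy_j<\infty .$$

Choose $J$ with $c\sum_{j\le J}y_j/j^2>\pi^2x/2$. Let $\zeta_j$ be i.i.d. with a smooth, compactly supported density having mean zero, variance one and Fisher information at most $c$. A smoothly truncated and rescaled normal density will do. Set $\theta_j=(cy_j/\nu)^{1/2}\zeta_j$. Then $\nu W$ has a fixed bounded distribution with mean greater than $x$. By Hoeffding's inequality, $\mathbb P(\overline W<w)\le e^{-c'\ell}$ for some fixed $c'>0$, which is negligible.

The van Trees inequality (Gill and Levit, 1995) says that the Bayes quadratic risk is at least the reciprocal of the sum of the average Fisher information of the data and the Fisher information of the prior. Apply it to $\theta_j$, conditionally on the other coefficients. The two informations are $(1+o(1))\nu$ and at most $\nu/y_j$. Hence
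$$\nu\,\mathbb E(\theta_j-\widehat\theta_j)^2\ge\frac{y_j}{1+y_j}-o(1).$$
Since $\mathbb E\widehat\theta_j^{\,2}=\mathbb E\theta_j^2-\mathbb E(\theta_j-\widehat\theta_j)^2$, equation (10) yields
$$\nu\chi^2\le\Psi(x)+(c-1)\sum_jy_j+o(1).$$

In both cases, apply Lemma A.6 and let $c\downarrow1$. ∎

### Proofs of the remaining results

**Proof of Theorem 3.3.** The hypothesis implies $\nu w\to0$, so the formula for $t$ follows from (5). The lower bound is Lemma A.9. For the upper bound, apply Lemma A.4 with $\lambda$ the point of $[\zeta,1-\zeta]$ nearest to $\lambda_*$. By (6), $v_\lambda\sim v_*$, so $t_\lambda\sim t$. Taking $\lambda=\frac12$ instead gives the bound for $\delta_Q$. ∎

**Proof of Theorem 3.2.** It is enough to consider subsequences along which $\nu w\to x\in[0,\infty]$. If $x=0$, apply Theorem 3.3 with $s=d$. If $x>0$, the lower bound is Lemma A.10.

For the upper bound when $x>0$ and $t\to\infty$, apply Lemma A.5. Take $a$ to be the maximizer defining $\Psi(x)$ if $x<\infty$, and let $a\uparrow1$ if $x=\infty$. This gives $\log R^*\le-(1+o(1))t^2/2$. The conclusion follows from $\log\Phi(-t)\sim-t^2/2$. ∎

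**Proof of Corollary 3.4.** Sufficiency in both parts follows from Theorem 3.1(b).

For necessity in (a), suppose $(d/\kappa)\min(\nu w^2,w)$ is bounded along a subsequence. Increase $w$ until this quantity equals a fixed positive constant. The class shrinks, and the new $w$ tends to zero because $\kappa=o(d)$. By Theorem 3.2, the minimax risk stays away from zero.

For necessity in (b), suppose $s=O(\sqrt d)$ along a subsequence, and fix $c\in(3b/2,1)$. Make each coordinate active with probability $\eta=cs/d$. On an active coordinate let the classes be uniform on $[0,\frac12]$ and $[\frac12,1]$, so that $W=2/3$. On the others let both be uniform on $[0,1]$. The pair lies in $\mathcal C(bs/d,1,s)$ with probability tending to one. Both column densities are uniformly $1+O(\eta)$, so $d\chi^2=O(s^2/d)=O(1)$. Lemma A.6 completes the proof. ∎

**Proof of Proposition 3.5.** We use the notation of Ray Choudhury et al. Let $F$ be uniform on $[0,1]$, and let $G$ have density $1+\varepsilon(6u^2-6u+1)$, with $\varepsilon>0$ small and fixed. Put
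$$\alpha=\tfrac13-\mathbb E\rho_0(X,X';Y),\qquad \beta=\tfrac13-\mathbb E\rho_0(Y,Y';X).$$
Integration and (2) give $\alpha=\varepsilon/15$ and $\alpha+\beta=W=\varepsilon^2/105$. Also $T_{\mathbf{FF}}-T_{\mathbf{GG}}=(m\beta-n\alpha)/M=-\varepsilon/15+O(\varepsilon^2)$. With i.i.d. coordinates, A4–A6 therefore hold.

By the law of large numbers,
$$M\hat T_{\mathbf{FF}}\to\tfrac{M-2}3-n\alpha,\qquad M\hat T_{\mathbf{GG}}\to\tfrac{M-2}3-m\beta,\qquad M\hat T_{\mathbf{FG}}\to\tfrac{M-2}3+\tfrac{(m-1)\alpha+(n-1)\beta}2 .$$

If $\mathbf Z\sim\mathbf G$, then
$$M\hat T_{\mathbf G}(\mathbf Z)\to\tfrac{M-1}3-m\beta,\qquad M\hat T_{\mathbf F}(\mathbf Z)\to\tfrac{M-1}3+\tfrac{(m-1)\alpha+n\beta}2 .$$
Thus $\mathscr D_1(\mathbf Z)\to(\alpha-MW)/(2M)$, which is positive for $\varepsilon<7/M$. So $\delta_1$ errs with probability tending to one.

If $\mathbf Z\sim\mathbf F$, both $M\hat T_{\mathbf F}(\mathbf Z)$ and $M\hat T_{\mathbf G}(\mathbf Z)$ tend to $(M-1)/3+O(\varepsilon)$. Their statistic $S(\mathbf Z)$ then tends to $2/(3M)+O(\varepsilon)$, and their estimate of $\overline W$ tends to $(M-1)W/M=O(\varepsilon^2)$. Consequently,
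$$\mathscr D_2(\mathbf Z)=-\frac{\varepsilon}{45M}+O(\varepsilon^2)+o_{\mathbb P}(1),\qquad \mathscr D_3(\mathbf Z)=-\frac\varepsilon{30}+O(\varepsilon^2)+o_{\mathbb P}(1).$$
For small $\varepsilon$, both $\delta_2$ and $\delta_3$ err with probability tending to one. ∎
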